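\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A depth-independent certification barrier for dimension-preserving, fold-free gradient blocks with entrywise activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Celledoni, Murari, Owren, Sch\"onlieb and Sherry build 1-Lipschitz networks by balancing contractive and expansive gradient fields $\mp A^T\Sigma(Ax+b)$. We show that, in a fixed state dimension $n\geq2$, this construction has a limitation that neither depth nor the number of neurons can remove. We allow every entrywise activation with slopes in $[0,1]$, exact flows, and Euler steps that do not fold the space, meaning $h\|A\|^2\leq1$ in the contractive steps. The resulting normalised scalar networks have metric entropy $o(\varepsilon^{-n})$, whereas 1-Lipschitz functions have entropy of order $\varepsilon^{-n}$. Consequently, on a randomly labelled grid of unit spacing, the best accuracy certified by the product of the layer bounds tends to one half as the grid grows, at every fixed radius. The obstruction is not topological. With softmax in place of $\Sigma$, or with LeakyReLU and one extra state variable, every labelling of the grid can be certified in full at every radius below $1/8$.
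\end{abstract}

\section{Introduction}
A bound on the Lipschitz constant of a classifier turns its margin into a robustness certificate \cite{tsuzuku}. For residual networks, such bounds can be obtained by discretising gradient flows of convex potentials \cite{meunier,sherry}. Celledoni, Murari, Owren, Sch\"onlieb and Sherry \cite{source} relax the requirement that each layer be non-expansive. Their dynamical blocks alternate the maps
\begin{equation}\label{eq:steps}
x\mapsto x-h_1A_c^T\Sigma(A_cx+b_c),\qquad x\mapsto x+h_2A_e^T\Sigma(A_ex+b_e),
\end{equation}
or the corresponding exact flows, where $\Sigma$ applies a scalar function $\sigma$ to each entry. For orthogonal weights and the LeakyReLU $\sigma(s)=\max\{s,\alpha s\}$, $0<\alpha<1$, they make each pair 1-Lipschitz by requiring
\begin{equation}\label{eq:region}
(h_1,h_2)\in[0,1]^2,\qquad (1+h_2)\sqrt{1-2\alpha h_1+h_1^2}\leq1 .
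\end{equation}
They prove universal approximation for related compositions without a balance condition, and they suggest looking for more expressive contractive and expansive fields. We ask how much can be gained by adding layers, adding neurons or changing $\sigma$, while the state dimension stays fixed.

The positive results that we know of enlarge the state space. Murari, Furuya and Sch\"onlieb prove universality of non-expansive gradient networks for scalar \cite{murari1} and vector-valued \cite{murari2} 1-Lipschitz targets. One of their scalar architectures has state dimension $n+3$ for inputs in $\R^n$. On the negative side, De Marinis et al.\ \cite{demarinis} bound the accuracy lost by stabilising one weight-tied flow. Obstructions valid at every depth come from the topology of the classes or of the target \cite{dupont,kuehn,ren}. They do not prevent the classification of finite datasets, which flows in dimension $n\geq2$ can achieve \cite{ruiz}. For finite data, Egosi, Yehudai and Shamir \cite{egosi} bound the robustness of networks of width at most $n-1$, using the rank deficiency of the first layer. That argument does not apply when the dimension is preserved. Finally, capacity bounds such as \cite{bartlett} grow with the accumulated size of the weights, on which \eqref{eq:region} places no limit.

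We prove three results, for every fixed $n\geq2$.
\begin{enumerate}
\item Balanced blocks in $\R^n$ of all depths, inner widths and integration times, with non-decreasing entrywise activations and fold-free steps, together have metric entropy $o(\varepsilon^{-n})$; see Theorem~\ref{thm:entropy}.
\item On large randomly labelled grids, these blocks have asymptotically the certified accuracy of a constant classifier, however small the fixed radius is; see Theorem~\ref{thm:chance}.
\item The second conclusion fails with softmax, and it fails for the blocks \eqref{eq:steps}--\eqref{eq:region} in dimension $n+1$; see Theorem~\ref{thm:positive}.
\end{enumerate}
For $0\leq\sigma'\leq1$, we call a contractive step \emph{fold-free} if $h\|A\|^2\leq1$, so that its Jacobian is positive semidefinite. The first two results cover exact gradient flows and the blocks of the prescribed switching strategy of \cite{source}. They also cover feed-forward networks of width $n$ with weights of norm at most one and non-decreasing 1-Lipschitz activations. They do not cover lifting layers, contractive steps with $1<h\|A\|^2\leq2$, or the non-gradient fields $\Sigma(Ax+b)$, each of which appears in some experiments of \cite{source}. They are asymptotic, and we give no rate.

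Section~\ref{se:capacity} proves the entropy bound, and Section~\ref{se:robust} applies it to certification. Section~\ref{se:other} contains the two constructions, and Section~\ref{se:conclusion} lists open questions. One sampling argument is deferred to Appendix~\ref{se:sampling}.

\subsection{Classification of points on a grid}
Give the points of $\{1,\dots,L\}^n$ independent uniform labels in $\{-1,1\}$. Points with different labels are at distance at least one, so some 1-Lipschitz function certifies them all at radius $1/2$. Table~\ref{ta:grid} shows what dynamical blocks achieve. The layers in its second row are non-expansive diffeomorphisms of $\R^n$ and gradient steps of convex potentials. Thus invertibility, gradient structure and layerwise certification, even taken together, do not explain the first row.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Activation & State dimension & Radius & Best certified fraction\\ \hline
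Entrywise, slopes in $[0,1]$ & $n$ & any fixed $r>0$ & tends to $1/2$\\ \hline
Softmax & $n$ & any $r<1/8$ & $1$\\ \hline
LeakyReLU & $n+1$ & any $r<1/8$ & $1$\\ \hline
\end{tabular}
\caption{Fold-free gradient blocks of unrestricted depth, for $n\geq2$. The limit in the first row is in probability as $L\to\infty$. The other rows hold for every $L$ and every labelling.}
\label{ta:grid}
\end{table}

\section{Capacity of balanced dynamical blocks}\label{se:capacity}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $|E|$ for the volume of a set. The closed ball of radius $s$ about the origin is $B_s$, and $B=B_1$.

\subsection{Removing the expansive layers}
We first show that a change of scale turns every balanced block into a composition of non-expansive layers of one type.

\begin{definition}
A \emph{ridge layer} is a map of $\R^n$ of the form
\[
f(z)=z-v(z),\qquad v(z)=\sum_{i=1}^m\rho_i(a_i^Tz)\,a_i,
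\]
where $m$ is arbitrary, $\|a_i\|=1$, the profiles $\rho_i:\R\to\R$ are Lipschitz and non-decreasing, and $\Lip(v)\leq1$. Let $\mathcal R_n$ be the closure, under locally uniform convergence, of the finite compositions of ridge layers and orthogonal maps. Set
\[
\mathcal G_n=\{w^TF+c:\ F\in\mathcal R_n,\ \|w\|\leq1,\ c\in\R\}.
\]
\end{definition}

The Jacobian $Dv$ is symmetric and satisfies $0\preceq Dv\preceq I$ almost everywhere. Hence all elements of $\mathcal R_n$ are 1-Lipschitz, and $\mathcal R_n$ is closed under composition. It contains the translations and is invariant under the rescalings $F\mapsto sF(\cdot/s)$, $s>0$.

\begin{proposition}\label{pr:reduction}
Let $\sigma$ be Lipschitz with $\alpha\leq\sigma'\leq1$, where $0\leq\alpha<1$. For $A\in\R^{m\times n}$ put $Y(x)=A^T\Sigma(Ax+b)$, $\mu=\alpha\lambda_{\min}(A^TA)$ and $\Lambda=\|A\|^2$. Assign bounds to maps of $\R^n$ as follows, with $h,t\geq0$:
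\begin{enumerate}
\item $1-h\mu$ to $x-hY(x)$ if $h\Lambda\leq1$, and $e^{-\mu t}$ to the time-$t$ flow of $-Y$;
\item $1+h\Lambda$ to $x+hY(x)$, and $e^{\Lambda t}$ to the time-$t$ flow of $Y$;
\item $\|W\|$ to a non-constant affine map $Wx+b$, and $1$ to $\Sigma$.
\end{enumerate}
Let $F$ be a composition of such maps, in which $\sigma$, $m$ and the weights may vary. If $c$ is at least the product of their bounds, then $F/c\in\mathcal R_n$.
\end{proposition}

\begin{proof}
We have
\begin{align*}
Y(x)-\mu x&=A^T\big(\Sigma(Ax+b)-\alpha Ax\big)+(\alpha A^TA-\mu I)x,\\
\Lambda x-Y(x)&=A^T\big(Ax-\Sigma(Ax+b)\big)+(\Lambda I-A^TA)x .
\end{align*}
The matrices in the last terms are positive semidefinite. Diagonalising them writes both fields as sums of terms $\rho(a^Tx)a$ with $\rho$ non-decreasing. Both fields are $(\Lambda-\mu)$-Lipschitz. Therefore
\[
\frac{x-hY(x)}{1-h\mu}=x-\frac{h\,(Y(x)-\mu x)}{1-h\mu},\qquad
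\frac{x+hY(x)}{1+h\Lambda}=x-\frac{h\,(\Lambda x-Y(x))}{1+h\Lambda}
\]
are ridge layers, the first because $h\Lambda\leq1$. The map $\Sigma$ is a ridge layer, and so is every symmetric matrix between $0$ and $I$. The polar decomposition then handles affine maps.

If $G_1,G_2\in\mathcal R_n$ and $c_1,c_2>0$, then $(c_2G_2)\circ(c_1G_1)=c_1c_2\,\tilde G_2\circ G_1$, where $\tilde G_2=G_2(c_1\cdot)/c_1\in\mathcal R_n$. So the bounds multiply. The statements for flows follow from the convergence of the Euler method. Finally, multiplication by a scalar in $(0,1]$ is a ridge layer, which allows any larger $c$.
\end{proof}

Since $1-\alpha h_1\leq(1-2\alpha h_1+h_1^2)^{1/2}$, all blocks \eqref{eq:steps}--\eqref{eq:region} in $\R^n$ with $A_c^TA_c=A_e^TA_e=I$ belong to $\mathcal R_n$.

\subsection{The entropy bound}
Let $\mathcal H_n(\varepsilon)$ be the logarithm of the least number of sets that cover $\{g\in\mathcal G_n:g(0)=0\}$ and have diameter at most $\varepsilon$ in the supremum norm on $[0,1]^n$. For the class of all 1-Lipschitz functions, the same quantity has order $\varepsilon^{-n}$ \cite{kt}.

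\begin{theorem}\label{thm:entropy}
For every $n\geq2$, we have $\varepsilon^n\mathcal H_n(\varepsilon)\to0$ as $\varepsilon\to0$.
\end{theorem}

The proof follows a network until its layers have acted on the unit ball by a fixed total amount. If they have acted well inside the ball, its image misses a smaller ball, and the map so far has a short description. If they have acted only near the boundary, they have flattened a small cube just outside it. In both cases a fixed fraction of the domain carries less entropy than the average, and this forces the average to be zero. The last step is modelled on the standard proof that porous sets have measure zero.

We begin with a normal form. Call a ridge layer \emph{regular} if its profiles are smooth and $\Lip(v)<1$. A regular layer is a diffeomorphism. Every ridge layer is a limit of regular ones: convolve $v$ with a radial mollifier and multiply by a constant slightly below one. Orthogonal maps can be moved to the end of a composition by conjugating the layers. By measuring each state relative to the image of the origin, we can also make every layer fix the origin. Hence $\mathcal G_n$ lies in the closure of the class $\mathcal G$ of functions $w^TF+c$, $\|w\|\leq1$, in which
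\[
F=f_J\circ\dots\circ f_1,\qquad f_j=\mathrm{id}-v_j\ \text{regular},\qquad v_j(0)=0 .
\]
We call such a composition a \emph{centred block}, and put $F_j=f_j\circ\dots\circ f_1$ and $F_0=\mathrm{id}$. The class $\mathcal G$ is invariant under translations of the input and under $g\mapsto sg(\cdot/s)$.

Subtract from each profile its value at zero. Then split each term into two, with directions $a$ and $-a$ and profiles $\rho(t_+)$ and $-\rho(-t_+)$, where $t_+=\max\{t,0\}$. This gives
\[
v_j(z)=\sum_i\rho_{ji}(a_{ji}^Tz)\,a_{ji},\qquad \rho_{ji}\ \text{non-decreasing},\qquad \rho_{ji}=0\ \text{on }(-\infty,0].
\]
The \emph{mass} of the centred block at level $s$ is $M(s)=\sum_{j,i}\rho_{ji}(s)$.

We record three facts. First, $v_j(z)=Sz$ with $S=\int_0^1Dv_j(tz)\dd t$, and $S^2\preceq S$. Therefore
\begin{equation}\label{eq:decrease}
\|f_j(z)\|^2\leq\|z\|^2-\sum_i\rho_{ji}(a_{ji}^Tz)\,a_{ji}^Tz .
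\end{equation}
Every term of this sum is non-negative, so each ball $B_s$ is mapped into itself. Second, it follows that
\begin{equation}\label{eq:static}
\|F_j(y)-y\|\leq M(s)\qquad\text{for all } y\in B_s\text{ and all }j.
\end{equation}
Third, a single layer has bounded mass:
\begin{equation}\label{eq:onelayer}
\sum_i\rho_{ji}(1)\leq K_0,
\end{equation}
with $K_0$ depending only on $n$. Indeed, $\int_{B_2}\tr Dv_j\leq n|B_2|$, while each section $\{a^Tz=t\}\cap B_2$ with $0\leq t\leq1$ contains a unit disc of dimension $n-1$.

Blocks of bounded mass have short descriptions. The next lemma is proved in Appendix~\ref{se:sampling}.

\begin{lemma}\label{le:sampling}
Fix $n\geq2$ and $K,\xi>0$. The centred blocks with $M(L)\leq KL$ can be covered by $\exp(o(L^n))$ sets of diameter at most $\xi$ in the supremum norm on $B_L$, as $L\to\infty$.
\end{lemma}

\subsection{Mass in the interior and mass near the boundary}
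Fix $0<\delta\leq1/6$. For the first regime we use the classical fact that a 1-Lipschitz map of a compact metric space onto itself is an isometry \cite[Theorem 1.6.15]{bbi}.

\begin{lemma}\label{le:gap}
There is a finite family $\mathcal B$ of balls of positive radius contained in $B$, depending only on $n$ and $\delta$, with the following property. If a centred block has $M(1-\delta^2)\geq\delta^2$, then $F(B)\subset B\setminus B'$ for some $B'\in\mathcal B$.
\end{lemma}

\begin{proof}
It suffices to find $\kappa>0$ such that $F(B)$ is never $\kappa$-dense in $B$. We can then choose $\mathcal B$ so that the $\kappa$-neighbourhood of each point of $B$ contains one of its members.

Suppose instead that there are such blocks $F^{(k)}$ with $F^{(k)}(B)$ being $1/k$-dense. Along a subsequence they converge uniformly on $B$ to a 1-Lipschitz surjection, hence to an isometry. Thus
\begin{equation}\label{eq:nearisometry}
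\sup_{x,y\in B}\Big(\|x-y\|-\|F^{(k)}(x)-F^{(k)}(y)\|\Big)\longrightarrow0 .
\end{equation}
Distances do not increase from one layer to the next, so \eqref{eq:nearisometry} holds uniformly for all partial compositions $F_j^{(k)}$. A distance-preserving map of $B$ that fixes the origin is orthogonal. By the Arzel\`a--Ascoli theorem, for large $k$ every $F^{(k)}_j$ is therefore within $\delta^2/2$ of some orthogonal map on $B$.

For every unit vector $a$ and every $j$, it follows that $a^TF_j^{(k)}(x)\geq1-\delta^2$ on a cap of $B$ of height $\delta^2/2$. Let $c_\delta>0$ be the volume of such a cap. Summing \eqref{eq:decrease} over the layers and integrating gives
\[
\int_B\big(\|x\|^2-\|F^{(k)}(x)\|^2\big)\dd x\geq c_\delta(1-\delta^2)M(1-\delta^2)\geq c_\delta(1-\delta^2)\delta^2 .
\]
This contradicts \eqref{eq:nearisometry} with $y=0$.
\end{proof}

For the second regime, fix a finite $\delta$-net $\mathcal E$ of the unit sphere. For each $e\in\mathcal E$, fix a cube $D_e$ of diameter $\delta$, centred at $(1+\delta)e$, with an edge parallel to $e$. It lies outside $B$, where we have no upper bound on the mass.

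\begin{lemma}\label{le:wall}
If a centred block has $M(1-\delta^2)\leq\delta^2$ and $M(1)\geq\#\mathcal E$, then for some $e\in\mathcal E$
\[
\int_{D_e}\|DF(x)e\|\dd x\leq C_1\sqrt\delta\,|D_e|,
\]
where $C_1$ depends only on $n$.
\end{lemma}

\begin{proof}
In this proof $C$ denotes constants depending only on $n$. Choose $e$ so that
\begin{equation}\label{eq:pigeon}
\sum_{j,i:\ \|a_{ji}-e\|\leq\delta}\rho_{ji}(1)\geq1 ,
\end{equation}
and write $D=D_e$. For $x\in D$ put $z_j=F_j(x)$. Comparing with the trajectory of $y=(1-\delta^2)e$ and using \eqref{eq:static}, we get
\begin{equation}\label{eq:local}
\|z_j-e\|\leq\|x-y\|+\|F_j(y)-e\|\leq\tfrac32\delta+3\delta^2\leq2\delta .
\end{equation}

\emph{The image of $D$ is thin.} Suppose that $\|F(x)\|^2\geq1+9\delta^2$. Then the same holds for every $z_j$. For each direction $a$ in \eqref{eq:pigeon} we have $\|z_j-a\|\leq3\delta$, so
\[
2a^Tz_j=\|z_j\|^2+1-\|z_j-a\|^2\geq2 .
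\]
Now \eqref{eq:decrease} and \eqref{eq:pigeon} give $\|x\|^2\geq\|F(x)\|^2+1\geq2$, which is false on $D$. Hence $\|F(x)\|\leq1+5\delta^2$.

For $u\in B_{1-2\delta^2}$, the map $y\mapsto u+y-F(y)$ sends $B_{1-\delta^2}$ into itself, by \eqref{eq:static}. Brouwer's theorem gives $u\in F(B_{1-\delta^2})$. Since $F$ is injective, $\|F(x)\|>1-2\delta^2$ on $D$. Thus $F(D)$ lies in a shell of thickness $7\delta^2$ and within $2\delta$ of $e$. Consequently
\begin{equation}\label{eq:thin}
\int_D\det DF\dd x=|F(D)|\leq C\delta^{n+1}\leq C\delta|D| .
\end{equation}

\emph{The volume is lost in the direction $e$.} For almost every $x\in D$, set
\[
S_j=Dv_j(z_{j-1})=\sum_i\rho_{ji}'(a_{ji}^Tz_{j-1})\,a_{ji}a_{ji}^T,\qquad d_j=\det DF_j(x)>0 .
\]
Since $0\preceq S_j\preceq I$, we have $\det(I-S_j)\leq1-\tr(S_j)/n$, and so
\begin{equation}\label{eq:telescope}
\sum_jd_{j-1}\tr S_j\leq n\sum_j(d_{j-1}-d_j)\leq n .
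\end{equation}
Write $S_j=S_j'+S_j''$, where $S_j'$ collects the terms with $a_{ji}^Tz_{j-1}>1-\delta^2$. By \eqref{eq:local}, these terms have $a_{ji}^Te\geq1-3\delta$, hence $\|a_{ji}-e\|\leq\sqrt{6\delta}$. Therefore
\begin{equation}\label{eq:rankone}
\|S_j-(\tr S_j')\,ee^T\|\leq5\sqrt\delta\,\tr S_j+\tr S_j'' .
\end{equation}
For the remaining terms we change variables to $z=F_{j-1}(x)$ and use \eqref{eq:local} again:
\begin{equation}\label{eq:exceptional}
\int_D\sum_jd_{j-1}\tr S_j''\dd x\leq\sum_{j,i}\int_{\substack{\|z-e\|\leq2\delta\\ a_{ji}^Tz\leq1-\delta^2}}\rho_{ji}'(a_{ji}^Tz)\dd z\leq(4\delta)^{n-1}M(1-\delta^2)\leq C\delta|D| .
\end{equation}

Consider the polynomial map $P(S)=(I-S)e-\det(I-S)\,e$. It vanishes on all multiples of $ee^T$ and is $C$-Lipschitz on $\{\|S\|\leq n\}$. The vectors $E_j=DF_j(x)e-d_je$ satisfy
\[
E_0=0,\qquad E_j=(I-S_j)E_{j-1}+d_{j-1}P(S_j).
\]
As $\|I-S_j\|\leq1$, the estimates \eqref{eq:telescope} and \eqref{eq:rankone} yield
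\[
\|DF(x)e\|\leq\det DF(x)+C\sqrt\delta+C\sum_jd_{j-1}\tr S_j'' .
\]
Integrating over $D$ and applying \eqref{eq:thin} and \eqref{eq:exceptional} completes the proof.
\end{proof}

\subsection{Entropy per unit volume}
To avoid keeping track of additive constants, we compare functions modulo one. For a bounded set $E$ and a family $\mathcal F$ of 1-Lipschitz functions, let $H(\mathcal F,E,r)$ be the logarithm of the least number of sets that cover $\mathcal F$ and have diameter at most $r$ for the pseudometric
\[
\sup_{x\in E}\dist\big(g_1(x)-g_2(x),\Z\big).
\]
This quantity is finite, and it is monotone and subadditive in $E$. Define
\[
p(r)=\inf_{\ell>0}\ \ell^{-n}H(\mathcal G,[0,\ell]^n,r).
\]
If $E$ is bounded and its boundary has measure zero, then $LE$ is covered by $(|E|+o(1))(L/\ell)^n$ translates of $[0,\ell]^n$. Translation invariance of $\mathcal G$ therefore gives
\begin{equation}\label{eq:density}
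\limsup_{L\to\infty}L^{-n}H(\mathcal G,LE,r)\leq p(r)|E| .
\end{equation}
We also need to count functions that are nearly constant in one direction.

\begin{lemma}\label{le:count}
Let $0<r\leq1/4$. There is a function $\varphi$, depending only on $n$ and $r$, with $\varphi(\gamma)\to0$ as $\gamma\to0$ and the following property. Let $D$ be a cube with an edge parallel to the unit vector $e$, let $0<\gamma<1/2$, and let $\mathcal F_L$ consist of the 1-Lipschitz functions with $\int_{LD}|\partial_eg|\leq\gamma|LD|$. Then
\[
\limsup_{L\to\infty}L^{-n}H(\mathcal F_L,LD,r)\leq\varphi(\gamma)|D| .
\]
\end{lemma}

\begin{proof}
Divide $LD$ into $k^n$ equal cells of diameter at most $r/6$, with $k$ minimal. Their side is $t\leq r/6$, and $k^n=(1+o(1))(6\sqrt n/r)^n|LD|$. In each of the $k^{n-1}$ columns parallel to $e$, choose a line on which the variation of $g$ is at most its average over the column. These variations sum to at most $\gamma tk^n$.

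Fix an $r/12$-net of $\R/\Z$ with at most $7/r$ points, which we call symbols. Follow each chosen line and read $g$ at one point in each cell. In the first cell, record a nearest symbol. In each later cell, keep the previous symbol if it is within $r/3$ of the reading, and otherwise record a nearest symbol. Each change uses variation at least $r/4$, so there are at most $\gamma k^n$ changes in all.

On each cell, $g$ is within $r/2$ of the symbol modulo one. Functions with the same array of symbols are thus within $r$ of each other. The number of arrays is at most
\[
(7/r)^{k^{n-1}+\gamma k^n}\sum_{i\leq\gamma k^n}\binom{k^n}{i}\leq(7/r)^{k^{n-1}}\big(21/(r\gamma)\big)^{\gamma k^n}.
\]
We can take $\varphi(\gamma)=(6\sqrt n/r)^n\,\gamma\log(21/(r\gamma))$.
\end{proof}

We now prove Theorem~\ref{thm:entropy}.

\begin{proof}
We claim that $p(1/4)=0$. Suppose not. The function $p$ is finite and non-increasing, so it has a continuity point $r\in(0,1/4)$, and $p(r)>0$. Choose $\delta\leq1/6$ so that $C_1\sqrt\delta<1/2$ and $\varphi(C_1\sqrt\delta)\leq p(r)/2$. This fixes $\mathcal B$ and $\mathcal E$. By continuity, choose $\xi\in(0,r)$ such that
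\begin{equation}\label{eq:xi}
p(r-\xi)\,|B\setminus B'|<p(r)\,|B|\qquad\text{for all }B'\in\mathcal B .
\end{equation}
Let $Q=[-2,2]^n$, which contains $B$ and all the cubes $D_e$.

Fix $L$ and $g\in\mathcal G$, and represent $g(L\,\cdot)/L$ by a centred block with readout vector $w$. Since $n\geq2$, there is a unit vector $a\perp w$. Appending the layer $z\mapsto z-\frac12(a^Tz)a$ leaves the function unchanged and adds one to $M(1)$. So we may assume that $M(1)\geq\#\mathcal E$.

Let $F$ be the shortest initial part of the block whose mass at level one is at least $\#\mathcal E$. From now on $M$ denotes the mass of $F$. By \eqref{eq:onelayer}, $M(1)\leq K:=\#\mathcal E+K_0$. We have
\[
g=g'\circ F^L,\qquad F^L=LF(\cdot/L),\qquad g'\in\mathcal G,
\]
and $F^L$ has mass at most $KL$ at level $L$. Lemmas~\ref{le:gap} and~\ref{le:wall} place $g$ in one of $\#\mathcal B+\#\mathcal E$ classes, a number independent of $L$.

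\emph{The class with $F(B)\subset B\setminus B'$.} Cover the maps $F^L$ at diameter $\xi$ by Lemma~\ref{le:sampling}. Cover the functions $g'$ on $L(B\setminus B')$ at diameter $r-\xi$. Since $g'$ is 1-Lipschitz, this covers the compositions on $LB$ at diameter $r$. On $L(Q\setminus B)$ use a cover of all of $\mathcal G$. By \eqref{eq:density}, the entropy of this class on $LQ$ is at most
\[
\big(p(r-\xi)|B\setminus B'|+p(r)|Q\setminus B|+o(1)\big)L^n .
\]

\emph{The class in which Lemma~\ref{le:wall} gives the direction $e$.} Here $|\partial_eg|\leq\|DF^Le\|$, so Lemma~\ref{le:count} applies on $LD_e$ with $\gamma=C_1\sqrt\delta$. The entropy of this class on $LQ$ is at most
\[
\big(\tfrac12p(r)|D_e|+p(r)|Q\setminus D_e|+o(1)\big)L^n .
\]

In view of \eqref{eq:xi}, each of these finitely many leading coefficients is strictly below $p(r)|Q|$. Hence $H(\mathcal G,LQ,r)<p(r)|LQ|$ for large $L$. This contradicts the definition of $p(r)$ and proves the claim.

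By \eqref{eq:density}, $H(\mathcal G,[0,L]^n,1/4)=o(L^n)$. Passing to the closure does not change this number. If two continuous functions vanish at the origin and their difference stays within $1/4$ of $\Z$ on the cube, then they differ there by at most $1/4$. Rescaling with $L=1/(4\varepsilon)$ gives the theorem.
\end{proof}

\section{Adversarial robustness on random labels}\label{se:robust}
Consider a two-class network $\mathcal N=WF+b$ with $F\in\mathcal R_n$ and $\|W\|\leq1$. Its score $g=(\mathcal N_1-\mathcal N_2)/\sqrt2$ belongs to $\mathcal G_n$. The margin criterion of \cite{tsuzuku}, as used in \cite{source}, certifies a point $x$ with label $y\in\{-1,1\}$ at radius $r$ when
\begin{equation}\label{eq:certificate}
y\,g(x)\geq r .
\end{equation}
If the product $c$ of the layer bounds differs from one, the criterion applies to the score divided by $c$. That function again lies in $\mathcal G_n$, by Proposition~\ref{pr:reduction}.

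\begin{theorem}\label{thm:chance}
For every $n\geq2$ and $r,\gamma>0$ there is $N_0$ with the following property. Let $N\geq N_0$, let $x_1,\dots,x_N\in[0,N^{1/n}]^n$, and let $y_1,\dots,y_N$ be independent uniform signs. Then, with probability at least $1-e^{-\gamma^2N}$,
\[
\sup_{g\in\mathcal G_n}\ \frac1N\,\#\{i:\ y_i\,g(x_i)\geq r\}\leq\frac12+\gamma .
\]
\end{theorem}

\begin{proof}
Put $L=N^{1/n}$, apply Theorem~\ref{thm:entropy} with $\varepsilon=r/(2L)$, and rescale. We obtain $\exp(o(N))$ functions $\psi$, independent of the labels, such that every $g\in\mathcal G_n$ satisfies $|g-g(0)-\psi|\leq r/2$ on $[0,L]^n$ for one of them. At each point certified by $g$, the sign of $\psi+g(0)$ equals the label.

Count zero as positive. For fixed $\psi$, the vector of signs of $\psi(x_i)+t$ takes at most $N+1$ values as $t$ varies. By Hoeffding's inequality, a fixed sign vector agrees with more than $(1/2+\gamma)N$ labels with probability at most $e^{-2\gamma^2N}$. The union bound gives a failure probability of at most $(N+1)\exp(o(N)-2\gamma^2N)$, which is below $e^{-\gamma^2N}$ for large $N$.
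\end{proof}

A constant classifier certifies at least half of the points, so the value $1/2$ is exact. The theorem concerns the certificate \eqref{eq:certificate}, and does not bound the true distance to the decision boundary. Since $r$ is arbitrary, however, it also applies to any Lipschitz estimate that improves on the product of the layer bounds by at most a fixed factor.

\section{Two changes of structure that remove the barrier}\label{se:other}
We now show that Theorem~\ref{thm:chance} needs both the entrywise activation and the state dimension $n$. Here $e_1,e_2$ are the first two coordinate vectors.

\begin{theorem}\label{thm:positive}
Let $n\geq2$, let $X\subset\Z^n$ be finite with arbitrary labels $y_x\in\{-1,1\}$, and let $\varepsilon>0$. There is a function $g$ with $|g(x)-y_x/8|\leq\varepsilon$ on $X$, of each of the following forms:
\begin{enumerate}
\item $g=e_2^TF$, where $F$ is a composition of maps $z\mapsto z-hA^T\softmax(Az+b)$ of $\R^n$ with $0\leq h\|A\|^2<1$;
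\item $g(x)=e_2^TF(x,0)+c$, where $F$ is a composition of pairs \eqref{eq:steps} in $\R^{n+1}$, with orthogonal weights, LeakyReLU of any fixed slope $\alpha\in(0,1)$, and steps satisfying \eqref{eq:region}.
\end{enumerate}
\end{theorem}

The softmax Jacobian lies between $0$ and $I$, so the layers in the first form are 1-Lipschitz diffeomorphisms. In both forms, every point is certified at radius $1/8-\varepsilon$.

We first prescribe a motion of the data and then realise it by layers. Call $C^1$ curves $z_x:[0,T]\to\R^n$, $x\in X$, a \emph{convex motion} if there are $C^1$ functions $u_x$ such that, at all times,
\begin{equation}\label{eq:motion}
u_{x'}-u_x+\langle\dot z_x,z_{x'}-z_x\rangle\geq0\qquad\text{for all }x,x'\in X .
\end{equation}
The next proof uses the maximum of affine functions from Rockafellar's treatment of cyclic monotonicity \cite{rockafellar}. Its second part uses a penalty for the epigraph. An epigraph variable is also used, in a space of growing dimension, in \cite{murari2}.

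\begin{lemma}\label{le:realise}
For a convex motion, the assignment $z_x(0)\mapsto z_x(T)$ can be approximated arbitrarily well by maps $F$ of the first form in Theorem~\ref{thm:positive}. The assignment $(z_x(0),0)\mapsto(z_x(T),0)$ can be approximated arbitrarily well by maps $F$ of the second form followed by a translation.
\end{lemma}

\begin{proof}
Put $\ell_{x,t}(z)=u_x-\langle\dot z_x,z-z_x\rangle$ and $\phi_t=\max_x\ell_{x,t}$. By \eqref{eq:motion},
\begin{equation}\label{eq:subgradient}
\phi_t(z_x)=u_x,\qquad -\langle\dot z_x,w-z_x\rangle\leq\phi_t(w)-u_x\quad\text{for all }w\in\R^n .
\end{equation}

For the first form, let $V_t=\eta\log\sum_x\exp(\ell_{x,t}/\eta)$ with $\eta>0$. This function is convex, and $\phi_t\leq V_t\leq\phi_t+\eta\log\#X$. If $\dot w=-\nabla V_t(w)$ and $w(0)=z_x(0)$, then
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|w-z_x\|^2\leq V_t(z_x)-V_t(w)+\phi_t(w)-u_x\leq\eta\log\#X .
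\]
So the flow follows the motion with error $O(\sqrt\eta)$. Its field is continuous in time and uniformly Lipschitz in space, and its small Euler steps have the first form.

For the second form, use the convex potential on $\R^{n+1}$
\[
W_t(z,s)=\frac s\eta+\frac1{2\eta^3}\sum_x\big(\eta\,\ell_{x,t}(z)-s\big)_+^2 .
\]
Keeping only the largest summand and minimising over $s$ gives $W_t(z,s)\geq\phi_t(z)-\eta/2$. At $\zeta_x=(z_x,\eta u_x)$ we have $W_t(\zeta_x)=u_x$. Let $\omega=(w,s)$ solve $\dot\omega=-\nabla W_t(\omega)$ from $(z_x(0),0)$. Convexity and \eqref{eq:subgradient} give
\begin{align*}
\frac12\frac{\mathrm d}{\mathrm dt}\|\omega-\zeta_x\|^2&\leq W_t(\zeta_x)-W_t(\omega)+\phi_t(w)-u_x+\eta|\dot u_x|\,\|\omega-\zeta_x\|\\
&\leq\eta/2+\eta|\dot u_x|\,\|\omega-\zeta_x\| .
\end{align*}
Hence $\omega(T)=(z_x(T),0)+O(\sqrt\eta)$.

Fix $\eta$, and apply Euler steps of length $\Delta t$ to one summand of $W_t$ at a time. This splitting converges as $\Delta t\to0$. It consists of $O(1/\Delta t)$ translations and maps
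\begin{equation}\label{eq:relustep}
z\mapsto z-\tau(a^Tz+b)_+a,\qquad\|a\|=1,\quad0\leq\tau=O(\Delta t).
\end{equation}
To imitate \eqref{eq:relustep}, take $A_c$ orthogonal with first row $a^T$, $b_c=(b,-R,\dots,-R)$, $A_e=I$ and $b_e=(R',\dots,R')$. Choose $h_1$ so that $\tau=h_1(1-\alpha)/(1-\alpha h_1)$, and choose $h_2$ to give equality in \eqref{eq:region}. Both steps lie in $[0,1]$ when $\Delta t$ is small. On any given bounded set, for $R$ and then $R'$ large, the pair equals \eqref{eq:relustep} multiplied by
\[
(1+h_2)(1-\alpha h_1)=1-O(\Delta t^2),
\]
plus a constant vector. All constant vectors can be absorbed in later biases and in the final translation. The maps are non-expansive and the trajectories of the splitting are bounded, so the scalar factors cause a total error $O(\Delta t)$.
\end{proof}

We now prove Theorem~\ref{thm:positive}.

\begin{proof}
We use three convex motions in succession. The errors from Lemma~\ref{le:realise} at most add, since all the approximating maps are 1-Lipschitz.

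The first motion writes the label into the first coordinate. For $0\leq t\leq1/4$, let
\[
c=1-2t,\qquad p_x=x+ty_xe_1,\qquad z_x=cp_x,\qquad u_x=c\|p_x\|^2 .
\]
The left side of \eqref{eq:motion} is $c\|p_{x'}-p_x\|^2+c^2y_x\langle e_1,p_{x'}-p_x\rangle$. It is non-negative because $\|p_{x'}-p_x\|\geq c$ for $x\neq x'$. At the end, the first coordinate is $s_x=x_1/2+y_x/8$. Thus $|s_x-s_{x'}|\geq1/4$ whenever the labels differ.

The second motion removes the other coordinates. Write the current position as $(s_x,q_x)$ with $q_x\in\R^{n-1}$. For $0\leq t\leq1$ take $z_x=(s_x,(1-t)q_x)$ and $u_x=\frac12(1-t)\|q_x\|^2$. The left side of \eqref{eq:motion} is $\frac12(1-t)\|q_{x'}-q_x\|^2\geq0$.

The third is the leapfrog motion from work on the Kneser--Poulsen problem \cite{bezdek}. With $\psi_x=y_x/8$ and $0\leq t\leq\pi/2$, take
\[
z_x=s_x\cos t\;e_1+\psi_x\sin t\;e_2,\qquad u_x=\tfrac12\sin t\cos t\,(s_x^2-\psi_x^2).
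\]
The left side of \eqref{eq:motion} is $\frac12\sin t\cos t\,\big((s_{x'}-s_x)^2-(\psi_{x'}-\psi_x)^2\big)\geq0$. The final position is $y_xe_2/8$.
\end{proof}

\section{Conclusion and future directions}\label{se:conclusion}
For fold-free gradient blocks with entrywise activations and inputs in $\R^n$, $n\geq2$, we have found the least state dimension at which large randomly labelled grids can be certified at a fixed radius. In dimension $n$ the certified accuracy tends to chance, whatever the depth and the number of neurons. In dimension $n+1$ every point can be certified. The softmax construction shows that changing the family of vector fields, as suggested in \cite{source}, has the same effect in dimension $n$.

The exact order of $\mathcal H_n(\varepsilon)$ remains open. For $n\geq3$, applying the second part of Theorem~\ref{thm:positive} to a grid of dimension $n-1$ shows that it is at least a constant times $\varepsilon^{1-n}$. We also do not know whether Theorem~\ref{thm:entropy} holds for all non-expansive steps, $h\|A\|^2\leq2$. The proof of Lemma~\ref{le:wall} uses injectivity, and so it does not apply to layers that fold.

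\appendix
\section{Proof of the covering bound for blocks of bounded mass}\label{se:sampling}
We prove Lemma~\ref{le:sampling} by Maurey's sampling method \cite{pisier}, with the stratification introduced by Makovoz \cite{makovoz}. Sampling alone would cost about $L^2\log L$ bits, which is too many when $n=2$. We therefore merge consecutive layers and treat separately the points that accumulate in thin slabs.

Throughout, $L$ is large and $C$ denotes constants depending only on $n$, $K$ and $\xi$. Set
\[
\beta=\frac1{3n+5},\qquad\lambda=L^{-2\beta},\qquad q=L^{-1+\beta},\qquad s=L^{1-3\beta}.
\]
Fix a $\xi$-net $X\subset B_L$ with $\#X\leq CL^n$. We will describe $F$ on $X$, with error at most $3\xi$, by a message of $CL^{n-\beta}\log L$ bits. Two blocks with the same message then differ by at most $8\xi$ on $B_L$. Since $\xi$ is arbitrary, this proves the lemma.

\paragraph{Merging layers.}
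On $\Omega=S^{n-1}\times[0,L]$ define the measures $\nu_j=\sum_i\delta_{a_{ji}}\otimes\rho_{ji}'(b)\dd b$, where $\delta_a$ is a unit point mass. Then
\[
v_j(z)=\int_\Omega a\,\mathbf 1[a^Tz>b]\dd\nu_j(a,b)\quad\text{for } z\in B_L,\qquad\sum_j\nu_j(\Omega)=M(L)\leq KL .
\]
Group consecutive layers greedily, so that each group is a single layer or has mass at most $\lambda$, and any two consecutive groups together have mass above $\lambda$. There are at most $CL^{1+2\beta}$ groups.

For one group, let $G$ be the composition of its layers, $v$ the sum of its fields, and $\nu$ the sum of its measures. We claim that for $z,w\in B_L$,
\begin{equation}\label{eq:merge}
\|G(z)-(w-v(w))\|^2\leq\|z-w\|^2+3\lambda\,\nu\{(a,b):|a^Tw-b|\leq1\}.
\end{equation}
For a single layer this follows from non-expansiveness. Otherwise number the layers of the group from one, and put
\[
z_0=z,\quad z_j=z_{j-1}-v_j(z_{j-1}),\qquad w_0=w,\quad w_j=w_{j-1}-v_j(w).
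\]
Let $\Omega_j$ be the set of $(a,b)$ whose half-space contains exactly one of $z_{j-1}$ and $w$, and let $\Delta_j=v_j(z_{j-1})-v_j(w)$. Then
\[
\|\Delta_j\|\leq\nu_j(\Omega_j)\leq\lambda,\qquad\|w_{j-1}-w\|\leq\lambda,\qquad\langle\Delta_j,z_{j-1}-w\rangle\geq\int_{\Omega_j}|a^Tw-b|\dd\nu_j .
\]
Expanding the square gives
\[
\|z_j-w_j\|^2-\|z_{j-1}-w_{j-1}\|^2\leq\int_{\Omega_j}\big(3\lambda-2|a^Tw-b|\big)\dd\nu_j .
\]
For large $L$ we have $3\lambda\leq2$, so the integrand is negative where $|a^Tw-b|>1$. Summing over $j$ proves \eqref{eq:merge}.

\paragraph{Sampling a group.}
Partition $\Omega$ into at most $CL^{3n\beta}$ cells, within each of which $a$ varies by at most $s/(2L)$ and $b$ by at most $s/2$. In each cell, write $\nu$ as a sum of \emph{full} pieces of mass $q$ and at most one \emph{partial} piece of smaller mass.

Treat the pieces independently. For a piece $\pi$, with probability $\pi(\Omega)/q$ draw $(a,b)$ from $\pi/\pi(\Omega)$, and otherwise draw nothing. Round $a$ randomly to $\hat a\in L^{-1}\Z^n$, with conditional mean $a$ and $\|\hat a-a\|\leq\sqrt n/L$. Let $\hat v(w)$ be the sum of $q\,\hat a\,\mathbf 1[a^Tw>b]$ over the draws. Then $\mathbb E\,\hat v(w)=v(w)$ on $B_L$.

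Over all groups there are at most $KL^{2-\beta}$ full pieces, and at most $CL^{1+(3n+2)\beta}=CL^{2-3\beta}$ partial pieces.

\paragraph{The approximate trajectories.}
Each $x\in X$ has a true position $z(x)$ and an approximate position $w(x)$, both initially equal to $x$. All points start as active. Before each group, we repeat the following operation as long as possible. If some slab $\{z:|a^Tz-b|\leq1\}$, with $\|a\|=1$ and $b\in\R$, contains $w(x)$ for more than $L^{n-1+\beta}$ active points $x$, we select one such slab and make those points inactive. The selection follows a fixed rule that depends only on the active points and their approximate positions. Both positions of an inactive point are frozen. At most $CL^{1-\beta}$ slabs are selected in the whole process.

For the points that remain active, we then set
\[
z(x)\leftarrow G(z(x)),\qquad w(x)\leftarrow\Pi\big(w(x)-\hat v(w(x))\big),
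\]
where $\Pi$ is the projection onto $B_L$ and $\hat v$ is independent of the past. Projection does not increase the distance to the true position. Since $\hat v$ is unbiased, the conditional expectation of the increase in $\|z(x)-w(x)\|^2$ is at most the last term of \eqref{eq:merge} plus the variance of $\hat v(w(x))$. We sum these terms over the active points and the groups.

The terms from \eqref{eq:merge} contribute at most $3\lambda\cdot KL\cdot L^{n-1+\beta}=3KL^{n-\beta}$.

For a full piece, compare the draw with a fixed parameter $(a_0,b_0)$ in its cell. The two indicators agree unless $|a_0^Tw(x)-b_0|\leq s$, which holds for at most $CsL^{n-1+\beta}=CL^{n-2\beta}$ active points. Also $\|\hat a-a_0\|\leq CL^{-3\beta}$. The variances of this piece therefore sum to at most $Cq^2L^{n-2\beta}$. All full pieces together contribute at most $CL^{2-\beta}q^2L^{n-2\beta}=CL^{n-\beta}$.

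Each partial piece contributes at most $Cq^2L^n$. Together they contribute at most $CL^{2-3\beta}q^2L^n=CL^{n-\beta}$.

Hence some outcome of the sampling ends with
\begin{equation}\label{eq:finalerror}
\sum_{x\in X}\|z(x)-w(x)\|^2\leq CL^{n-\beta}.
\end{equation}
We fix such an outcome.

\paragraph{The message.}
The message has three parts.

First, for each draw we record $\hat a$ and the set of active points whose approximate positions lie in its half-space. We also mark the end of each group. Given the approximate positions, half-spaces cut out at most $(\#X+1)^{n+1}$ subsets, so each draw costs $C\log L$ bits. This part has at most $CL^{2-\beta}\log L\leq CL^{n-\beta}\log L$ bits. By induction over the groups, it determines all approximate positions and all selected slabs.

Second, for each selected slab we take, by a fixed rule, a $\xi$-net of its intersection with $B_L$ having at most $CL^{n-1}$ points. On this net we record, to accuracy $\xi$, the composition of the layers not yet applied when the slab was selected. That composition is a 1-Lipschitz map of $B_L$ into itself. This part has at most $CL^{n-\beta}\log L$ bits.

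These two parts determine an estimate of each $F(x)$. For a point still active at the end, it is $w(x)$. For an inactive point, it is the value recorded at a point of its slab's net nearest to $w(x)$. In both cases the error is at most $\|z(x)-w(x)\|+2\xi$.

Third, we list the points with $\|z(x)-w(x)\|>\xi$, together with $F(x)$ to accuracy $\xi$. By \eqref{eq:finalerror} there are at most $CL^{n-\beta}$ of them, so this part also has at most $CL^{n-\beta}\log L$ bits. The whole message determines $F$ on $X$ with error at most $3\xi$. \qed

\end{document}
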